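\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\title{A Martingale Approach to Equilibrium Consumption\\ under External Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the equilibrium theorems of Bo, Wang and Yu for linear and multiplicative external habit formation, in a log-normal market with asset specialization and power utility with exponent in $(0,1)$. As in their work, the mean field game has one type of agent, and the linear model requires sufficient initial wealth. Using the budget multiplier as the unknown, we reduce each mean field game, on any finite horizon, to one strictly monotone scalar equation. When the agents' types converge at rate $n^{-1/2}$, the inequality that identifies the best response also yields approximate Nash equilibria of the $n$-player games, with improved errors $O(n^{-1/2})$ in the linear model and $O(n^{-1})$ in the multiplicative model. We also correct two points in the original statements: a lower bound on the multiplicative habit, and the solvency of the linear $n$-player strategies.

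\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 49N80, 91A15, 91B42, 91G10

\smallskip
\noindent\textbf{Keywords:} External habit formation, martingale method, Bernoulli equation, mean field equilibrium, approximate Nash equilibrium
\end{abstract}

\section{Introduction}

Habit formation preferences judge present consumption against a standard of living inherited from the past. They became prominent through their role in explaining the equity premium; see \citet{Con90}. When the standard is set by the consumption of the whole population, as in \citet{Abel90} and \citet{CC99}, the habit is called external, and the agents' decisions form a game.

For a large population, such a game can be studied with the mean field game (MFG) theory of \citet{HMC06} and \citet{LL07}. Building on the portfolio games of \citet{LZ19} and \citet{LS20}, \citet{BWY24}, henceforth BWY, did so for linear and for multiplicative habits. Their main result consists of four theorems. Theorems 3.1 and 3.2 there state that each MFG has a unique equilibrium habit. Theorems 5.1 and 5.2 state that these habits induce $\epsilon_n$-Nash equilibria for $n$ players, with $\epsilon_n=O(n^{-\underline p/2})$ in the linear case and $\epsilon_n=O(n^{-1/2})$ in the multiplicative case. Here $\underline p\in(0,1)$ is the infimum of the agents' utility exponents.

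BWY solve HJB equations, run a contraction argument in a space of paths on successive short time intervals, and compare wealth processes through the Burkholder--Davis--Gundy and Gronwall inequalities. The closest later work that we know is \citet{LiangZhang24}, who add relative wealth concerns and finitely many types, two features not treated here. They also start from HJB equations. They use a contraction for exponential utility, and obtain existence for power utility from Schauder's theorem. For related work, see \citet{FS24} on market clearing with habits and \citet{DT26} on approximate Nash equilibria in general MFGs.

We reprove all four theorems under the assumptions of BWY, recalled below as $(A_h)$ and $(A_c)$. There are two simplifications.

(i) The best response depends on the future of the habit path only through one number $\lambda$, a power of the Lagrange multiplier of the budget constraint. For fixed $\lambda$, the consistency condition is a forward ODE, linear in one model and of Bernoulli type in the other, and we solve it explicitly. The budget constraint is then a strictly increasing equation in $\lambda$. No fixed point theorem is needed. Neither is continuation in time, a delicate step for a map that depends on the future of the path.

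(ii) A single use of the arithmetic--geometric mean inequality bounds the reward of every admissible strategy against an arbitrary random habit. This verifies both best responses and controls all deviations in both $n$-player games. The only further probabilistic estimate is the fourth moment of a sum of independent variables. The resulting errors, $O(n^{-1/2})$ and $O(n^{-1})$, are smaller than those of BWY.

Two assertions of BWY do not hold literally, and we prove corrected versions. First, the lower bound on the habit in their Theorem 3.2 requires an auxiliary constant to be chosen small enough (Remark \ref{rem:beta}). Second, the strategies in their Theorem 5.1 can lead to negative wealth, and are then not admissible (Remark \ref{rem:ruin}). We prove the Nash inequality for those very strategies, with zero utility assigned to negative terminal wealth. The same proof covers a modification of them that is admissible.

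The tools are classical. Lemma \ref{lem:key} is the martingale solution of the problem of \citet{Merton71}, due to \citet{KLS87} and \citet{CH89}, written with a perturbation term. For the passage to consumption in excess of a linear habit, see \citet{DZ92} and \citet{SS02}. Finding an equilibrium through finitely many multipliers goes back to \citet{Negishi60}; see also \citet{KLS90}. Two of our steps have precursors in BWY. They derive the scalar equation of the linear model after their contraction argument, in order to check a sign. Their change of variable in the multiplicative model is, when the habit persistence $\alpha$ equals one, the Bernoulli substitution. The $n$-player strategies are also theirs, apart from the modification just mentioned.

Section \ref{sec:model} describes the games. Section \ref{sec:mfg} solves the two MFGs, Section \ref{sec:nash} treats the $n$-player games, and Section \ref{sec:con} concludes.

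\section{The Market Model}\label{sec:model}

Let $T>0$, and let $W,W^1,W^2,\ldots$ be independent Brownian motions with respect to a filtration satisfying the usual conditions. Agent $i$ has a type $o_i=(\mu_i,\sigma_i,p_i)\in\cO:=\R\times(0,\infty)\times(0,1)$. She trades a bond with zero interest and her own stock, which has drift $\mu_i$ and volatility $\sigma_i$. A strategy consists of the amount $\Pi^i$ held in the stock and the consumption rate $C^i\ge0$. Both are progressively measurable, and $\int_0^T(|\Pi^i_t|^2+C^i_t)dt<\infty$ a.s. Her wealth, her habit and the average habit are given by
\begin{gather}
dX^i_t=\Pi^i_t(\mu_i\,dt+\sigma_i\,dW^i_t)-C^i_t\,dt,\qquad X^i_0=x_0,\label{eq:X}\\
Z^i_t=z_0e^{-\delta t}+\delta\int_0^te^{-\delta(t-s)}C^i_s\,ds,\qquad \bar Z^n_t=\frac1n\sum_{i=1}^nZ^i_t.\label{eq:Z}
\end{gather}
With $U_i(x)=x^{p_i}/p_i$, her rewards under linear and multiplicative habit formation are
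\begin{align}
J^l_i&=\E\left[\int_0^TU_i\big(C^i_t-\alpha\bar Z^n_t\big)dt+U_i(X^i_T)\right],\label{eq:Jl}\\
J^m_i&=\E\left[\int_0^TU_i\big(C^i_t/(\bar Z^n_t)^{\alpha}\big)dt+U_i(X^i_T)\right].\label{eq:Jm}
\end{align}
The standing assumption is the following.
\begin{itemize}
\item[$(A_h)$] The constants $x_0,z_0,\delta>0$ and $\alpha\in(0,1]$ are common to all agents. In the linear model, $x_0>\alpha z_0T$.
\end{itemize}

A strategy is \emph{admissible} if $X^i>0$ on $[0,T]$ a.s.\ and, in the linear model, also $C^i\ge\alpha\bar Z^n$. It can then be described equally well by the proportions $\pi^i=\Pi^i/X^i$ and $c^i=C^i/X^i$. In the multiplicative model, BWY further require these proportions to be bounded uniformly in $i$ and $t$. Our equilibria in that model have this property, and we do not impose it on deviations.

\section{Mean Field Game Problems}\label{sec:mfg}

The representative agent has a fixed type $o=(\mu,\sigma,p)\in\cO$, as in the fixed point equations of BWY, and her stock is driven by $W$. She faces the problems of Section \ref{sec:model} with $\bar Z^n$ replaced by a deterministic path $\bar Z\in\cC_T:=C([0,T];(0,\infty))$.

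\begin{definition}
A best response $(\Pi,C)$ to $\bar Z$ is a \emph{mean field equilibrium}, and $\bar Z$ is an \emph{equilibrium habit}, if
\begin{equation}\label{eq:cons}
\bar Z_t=z_0e^{-\delta t}+\delta\int_0^te^{-\delta(t-s)}\E[C_s]\,ds,\qquad t\in[0,T].
\end{equation}
\end{definition}

One lemma serves for both preferences. Put $\theta=\mu/\sigma$ and
\[
H_t=e^{-\theta W_t-\theta^2t/2},\qquad G_t=H_t^{-1/(1-p)},\qquad a=\frac{p\theta^2}{2(1-p)^2},\qquad\kappa=a+\frac{\theta^2}{1-p}.
\]
Then $G$ is a geometric Brownian motion, and
\begin{equation}\label{eq:G}
\frac{dG_t}{G_t}=\kappa\,dt+\frac{\theta}{1-p}\,dW_t,\qquad \E[H_t]=1,\qquad \E[G_t]=e^{\kappa t},\qquad\E[G_t^p]=e^{at}.
\end{equation}
Given a capital $y>0$ and a weight $w\in\cC_T$, define
\begin{equation}\label{eq:h}
h(t)=e^{a(T-t)}+\int_t^Te^{a(s-t)}w_s\,ds,\qquad\lambda=\frac{y}{h(0)},\qquad Y_t=\lambda h(t)G_t,\qquad V=\frac{\lambda^ph(0)}{p}.
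\end{equation}
For nonnegative processes $v,K$ and a random variable $\xi\ge0$, write
\[
\cU(v,K,\xi)=\frac1p\,\E\left[\int_0^Tv_t^{1-p}K_t^p\,dt+\xi^p\right].
\]

\begin{lemma}\label{lem:key}
{\bf(i)} Starting from $y$, the strategy $\Pi=\frac{\mu}{(1-p)\sigma^2}Y$, $C=\lambda wG=wY/h$ has wealth $Y$, and $\cU(w,\lambda wG,Y_T)=V$.

{\bf(ii)} Let $(\Pi,C)$ be any strategy whose wealth $X$ starts from $x_0$ and stays positive. For all progressively measurable $v>0$ and $0\le F\le C$,
\begin{equation}\label{eq:key}
\cU(v,C-F,X_T)\le V+\lambda^{p-1}\left(x_0-y-\E\int_0^TH_tF_t\,dt\right)+\frac{1-p}{p}\lambda^p\,\E\int_0^TG_t^p(v_t-w_t)\,dt.
\end{equation}
When $v=w$, equality forces $C-F=\lambda wG$, $dt\otimes d\mathbb P$-a.e.
\end{lemma}

\begin{proof}
{\bf(i)} We have $Y_0=y$ and $h'=-ah-w$, so \eqref{eq:G} gives
\[
dY_t=\frac{\theta}{1-p}Y_t(\theta\,dt+dW_t)-\lambda w_tG_t\,dt.
\]
This is the wealth equation of the stated strategy. The value of $\cU$ follows from $Y_T=\lambda G_T$ and
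\begin{equation}\label{eq:h0}
\E\left[\int_0^Tw_tG_t^p\,dt+G_T^p\right]=h(0).
\end{equation}

{\bf(ii)} By It\^o's formula, $H_tX_t+\int_0^tH_sC_s\,ds=x_0+\int_0^tH_s(\sigma\Pi_s-\theta X_s)dW_s$. This local martingale is nonnegative, so
\begin{equation}\label{eq:budget}
\E\left[\int_0^TH_tC_t\,dt+H_TX_T\right]\le x_0.
\end{equation}
Since $H=G^{p-1}$, the arithmetic--geometric mean inequality gives, for $K\ge0$,
\[
v^{1-p}K^p=(\lambda^{p-1}HK)^p(\lambda^pvG^p)^{1-p}\le p\lambda^{p-1}HK+(1-p)\lambda^pvG^p,
\]
with equality only if $K=\lambda vG$. Apply this to $K=C_t-F_t$ with weight $v_t$, and at time $T$ to $K=X_T$ with weight $1$. Integrate and use \eqref{eq:h0} and \eqref{eq:budget}. Because $\lambda^{p-1}y+\frac{1-p}{p}\lambda^ph(0)=V$, the result is \eqref{eq:key}.
\end{proof}

The values of $h$ on $[t,T]$ do not depend on the starting time. Hence the feedback rules found below are also optimal when the problem is started at a later time.

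Both equilibrium habits will be expressed through the functions
\[
B_q(t)=\int_0^te^{-q(t-s)+\kappa s}\,ds,\qquad q\ge0.
\]

\subsection{Mean field equilibrium under linear habit formation}

An admissible strategy must finance the habit, so we consider paths in
\[
\cC_{T,x_0}=\Big\{\bar Z\in\cC_T:\ \alpha\int_0^T\bar Z_t\,dt<x_0\Big\}.
\]
For such a path we use \eqref{eq:h} with
\begin{equation}\label{eq:wl}
w\equiv1,\qquad y=x_0-\alpha\int_0^T\bar Z_t\,dt.
\end{equation}

\begin{lemma}\label{lem:brl}
The optimal consumption against $\bar Z\in\cC_{T,x_0}$ is unique and equals $\alpha\bar Z+\lambda G$. It is attained with wealth $Y_t+\alpha\int_t^T\bar Z_s\,ds$ by the feedback rule
\begin{equation}\label{eq:fl}
\Pi(t,x)=\frac{\mu}{(1-p)\sigma^2}\left(x-\alpha\int_t^T\bar Z_s\,ds\right),\qquad C(t,x)=\alpha\bar Z_t+\frac{1}{h(t)}\left(x-\alpha\int_t^T\bar Z_s\,ds\right).
\end{equation}
\end{lemma}

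\begin{proof}
Keep $\alpha\int_t^T\bar Z_s\,ds$ in the bond to pay for $\alpha\bar Z$, and manage the capital $y$ as in Lemma \ref{lem:key}(i). This is the rule \eqref{eq:fl}. It is admissible and earns $V$. Lemma \ref{lem:key}(ii) with $v=1$ and $F=\alpha\bar Z$ gives optimality and uniqueness.
\end{proof}

\begin{theorem}\label{thm:l}
Assume $(A_h)$ and put $\rho=\delta(1-\alpha)$. The linear model has exactly one equilibrium habit in $\cC_{T,x_0}$, namely
\begin{equation}\label{eq:Zl}
\bar Z^l_t=z_0e^{-\rho t}+\delta\lambda B_\rho(t),\qquad\text{where}\quad\lambda=\frac{x_0-\alpha z_0\int_0^Te^{-\rho t}dt}{h(0)+\alpha\delta\int_0^TB_\rho(t)dt}.
\end{equation}
The rule \eqref{eq:fl} with $\bar Z=\bar Z^l$ is a mean field equilibrium.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:brl} and \eqref{eq:G}, a path $\bar Z$ is an equilibrium habit in $\cC_{T,x_0}$ if and only if, for some $\lambda>0$,
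\begin{equation}\label{eq:odel}
\bar Z'_t=-\rho\bar Z_t+\delta\lambda e^{\kappa t},\qquad\bar Z_0=z_0,\qquad\lambda h(0)+\alpha\int_0^T\bar Z_t\,dt=x_0.
\end{equation}
The initial value problem has the unique solution $z_0e^{-\rho t}+\delta\lambda B_\rho(t)$. The last equation is then linear in $\lambda$, with the root given in \eqref{eq:Zl}. This root is positive because $\rho\ge0$ and $x_0>\alpha z_0T$.
\end{proof}

\subsection{Mean field equilibrium under multiplicative habit formation}

For $\bar Z\in\cC_T$ we now use \eqref{eq:h} with
\begin{equation}\label{eq:wm}
w=\bar Z^{-\gamma},\qquad y=x_0,\qquad\text{where}\quad\gamma=\frac{\alpha p}{1-p}.
\end{equation}

\begin{lemma}\label{lem:brm}
The optimal consumption against $\bar Z\in\cC_T$ is unique and equals $\lambda\bar Z^{-\gamma}G$. It is attained with wealth $Y$ by the proportions
\begin{equation}\label{eq:fm}
\pi_t=\frac{\mu}{(1-p)\sigma^2},\qquad c_t=\frac{\bar Z_t^{-\gamma}}{h(t)}.
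\end{equation}
\end{lemma}

\begin{proof}
The reward is $\cU(w,C,X_T)$. Apply Lemma \ref{lem:key} with $v=w$ and $F=0$.
\end{proof}

\begin{theorem}\label{thm:m}
Assume $(A_h)$. Put $\nu=(1+\gamma)\delta$ and $u_\lambda(t)=z_0^{1+\gamma}e^{-\nu t}+\nu\lambda B_\nu(t)$. The multiplicative model has exactly one equilibrium habit in $\cC_T$, namely $\bar Z^m=u_\lambda^{1/(1+\gamma)}$, where $\lambda$ is the unique positive root of
\begin{equation}\label{eq:Psi}
\Psi(\lambda):=\lambda e^{aT}+\int_0^Te^{at}\lambda\,u_\lambda(t)^{-\gamma/(1+\gamma)}\,dt=x_0.
\end{equation}
It satisfies $\bar Z^m_t\ge z_0e^{-\delta t}$, and the rule \eqref{eq:fm} with $\bar Z=\bar Z^m$ is a mean field equilibrium.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:brm} and \eqref{eq:G}, a path $\bar Z\in\cC_T$ is an equilibrium habit if and only if, for some $\lambda>0$,
\[
\bar Z'_t=-\delta\bar Z_t+\delta\lambda e^{\kappa t}\bar Z_t^{-\gamma},\qquad\bar Z_0=z_0,\qquad\lambda\left(e^{aT}+\int_0^Te^{at}\bar Z_t^{-\gamma}dt\right)=x_0.
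\]
In terms of $u=\bar Z^{1+\gamma}$, the initial value problem reads $u'=-\nu u+\nu\lambda e^{\kappa t}$, $u(0)=z_0^{1+\gamma}$. Its unique solution is $u_\lambda$, and the last equation becomes \eqref{eq:Psi}.

The function $\Psi$ is continuous on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(\lambda)\ge\lambda$. It is strictly increasing, because $u_\lambda(t)/\lambda$ decreases in $\lambda$ and
\[
\lambda\,u_\lambda^{-\gamma/(1+\gamma)}=\lambda^{1/(1+\gamma)}\,(u_\lambda/\lambda)^{-\gamma/(1+\gamma)}.
\]
Thus \eqref{eq:Psi} has exactly one positive root. The lower bound follows from $B_\nu\ge0$.
\end{proof}

\begin{remark}\label{rem:beta}
The functions $g^l$ and $g^m$ of BWY equal $h^{1-p}$. So \eqref{eq:fl} and \eqref{eq:fm} are their feedback rules, and \eqref{eq:cons} is their equation (3.15) or (3.35). Their Theorem 3.2 is stated in the class $\{\bar Z\ge\epsilon^{1/(1-p)}\}$, where $\epsilon$ is some constant in $(0,z_0)$. Theorem \ref{thm:m} gives that statement for every $\epsilon$ with $\epsilon^{1/(1-p)}\le z_0e^{-\delta T}$. Some restriction on $\epsilon$ is necessary: if $z_0=3$, $\epsilon=2$ and $p=1/2$, no path in the class starts at $z_0$.
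\end{remark}

\section{Approximate Nash Equilibrium in $n$-player Games}\label{sec:nash}

In this section we add the convergence assumption of BWY.
\begin{itemize}
\item[$(A_c)$] There is $o\in\cO$ such that $|o_i-o|=O(i^{-1/2})$ as $i\to\infty$.
\end{itemize}

\begin{definition}
Let $J_i$ denote $J^l_i$ or $J^m_i$. Given a profile $(\Pi^{*,j},C^{*,j})_{j\le n}$, write $J_i^*$ for the reward of agent $i$, and $J_i(\Pi^i,C^i)$ for her reward when she uses $(\Pi^i,C^i)$ while the other agents keep their strategy processes. An admissible profile is an \emph{$\epsilon$-Nash equilibrium} if
\begin{equation}\label{eq:nash}
J_i(\Pi^i,C^i)\le J_i^*+\epsilon\quad\text{for all $i\le n$ and all $(\Pi^i,C^i)$ admissible for agent $i$.}
\end{equation}
\end{definition}

Starred wealth and habit processes belong to the profile, and unstarred ones to a deviation by agent $i$. Since her own habit is nonnegative, every deviation satisfies
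\begin{equation}\label{eq:dev}
\bar Z^n_t\ge\bar Z^{*,n}_t-\frac1nZ^{*,i}_t.
\end{equation}

In either model, fix the equilibrium habit $\bar Z^l$ or $\bar Z^m$ of the limiting type $o$. An index $i$ on an object from Section \ref{sec:mfg} means that it is computed against this fixed habit, using \eqref{eq:wl} or \eqref{eq:wm}, with $(o_i,W^i)$ in place of $(o,W)$. Set
\[
K^i_t=\lambda_iw^i_tG^i_t,\qquad\bar K^n_t=\frac1n\sum_{i=1}^nK^i_t,\qquad k_t=\lambda w_te^{\kappa t}.
\]
We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. All $O(\cdot)$ bounds are uniform in $n$, $i\le n$, $t\in[0,T]$ and the deviation. By $(A_c)$, the type $o$ and all the $o_i$ lie in a compact box $\cO_0\subset\cO$. Consequently $p_i$, $1-p_i$, $\lambda_i$, $w^i_t$, $h_i(t)$ and $k_t$ are bounded above and away from zero, and the log-normal variables $H^i_t$, $G^i_t$, $(G^i_t)^{p_i}$ and $K^i_t$ are bounded in $L^4$.

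\subsection{Approximation under linear habit formation}

Consider the profile
\begin{equation}\label{eq:profl}
\Pi^{*,i}_t=\frac{\mu_i}{(1-p_i)\sigma_i^2}Y^i_t,\qquad C^{*,i}_t=\alpha\bar Z^{*,n}_t+r_tK^i_t,
\end{equation}
where either $r\equiv1$ or $r=\min\{1,k/\bar K^n\}$. The first choice is the profile of BWY. The second scales down consumption above the habit whenever its average would exceed the mean field level $k$. In both cases \eqref{eq:Z} turns into the linear equation
\begin{equation}\label{eq:Zstar}
d\bar Z^{*,n}_t=\big(-\rho\bar Z^{*,n}_t+\delta r_t\bar K^n_t\big)dt,\qquad\bar Z^{*,n}_0=z_0.
\end{equation}
So the profile is well defined, and it satisfies the habit constraint by construction.

\begin{theorem}\label{thm:nl}
Assume $(A_h)$ and $(A_c)$ in the linear model.

{\bf(i)} For $r=\min\{1,k/\bar K^n\}$, the profile \eqref{eq:profl} is admissible for every $n$, and it is an $\epsilon_n$-Nash equilibrium with $\epsilon_n=O(n^{-1/2})$.

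{\bf(ii)} For $r\equiv1$, it satisfies \eqref{eq:nash} with $\epsilon=O(n^{-1/2})$, provided the terminal utility in $J^*_i$ is read as $U_i\big((X^{*,i}_T)^+\big)$.
\end{theorem}

The proof uses the following law of large numbers, which we state for both preferences.

\begin{lemma}\label{lem:lln}
Under $(A_h)$ and $(A_c)$, in either model, $\|\bar K^n_t-k_t\|_4=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
With the habit fixed, $\lambda w_te^{\kappa t}$ is an explicit function of the type, and its gradient in the type is continuous on $[0,T]\times\cO_0$. It equals $\E[K^i_t]$ at $o_i$ and $k_t$ at $o$. Hence
\[
|\E[\bar K^n_t]-k_t|=O\Big(\frac1n\sum_{i=1}^n|o_i-o|\Big)=O(n^{-1/2}).
\]
The variables $\xi_i=K^i_t-\E[K^i_t]$ are independent and centered. Expanding the fourth power gives $\E[(\sum_{i\le n}\xi_i)^4]\le3n^2\max_i\E[\xi_i^4]=O(n^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nl}]
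Subtracting the ODE in \eqref{eq:odel} from \eqref{eq:Zstar}, we get
\[
D_t:=\bar Z^{*,n}_t-\bar Z^l_t=\delta\int_0^te^{-\rho(t-s)}\big(r_s\bar K^n_s-k_s\big)ds.
\]
Agent $i$ invests as in Lemma \ref{lem:brl}, where she would consume $\alpha\bar Z^l+K^i$. Her wealth is therefore
\begin{equation}\label{eq:Xstar}
X^{*,i}_t=Y^i_t+\alpha\int_t^T\bar Z^l_s\,ds+\int_0^t\big((1-r_s)K^i_s-\alpha D_s\big)ds.
\end{equation}
In case (i) we have $r\bar K^n\le k$, so $D\le0$ and $X^{*,i}\ge Y^i>0$. This proves admissibility.

In both cases $|r\bar K^n-k|\le|\bar K^n-k|$ and $0\le1-r\le|\bar K^n-k|/k$. Lemma \ref{lem:lln} gives
\[
\|D_t\|_2+\|1-r_t\|_2=O(n^{-1/2}).
\]
In particular $C^{*,i}_t$, and hence $Z^{*,i}_t$, is bounded in $L^2$.

For an admissible deviation, apply \eqref{eq:key} with $v=1$ and $F=\alpha\bar Z^n$. By \eqref{eq:dev} we have $\bar Z^l-\bar Z^n\le|D|+Z^{*,i}/n$, so the Cauchy--Schwarz inequality yields
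\[
J_i(\Pi^i,C^i)\le V_i+\alpha\lambda_i^{p_i-1}\,\E\int_0^TH^i_t\big(\bar Z^l_t-\bar Z^n_t\big)dt\le V_i+O(n^{-1/2}).
\]

It remains to bound $J_i^*$ from below. Since $(x^+)^{p_i}\ge x$ for $x\le1$, we have $((b-d)^+)^{p_i}\ge b^{p_i}-b^{p_i-1}d$ for $b>0$ and $d\ge0$. Apply this to $r_tK^i_t=K^i_t-(1-r_t)K^i_t$ and to $X^{*,i}_T\ge Y^i_T-\alpha\int_0^T|D_t|dt$. Lemma \ref{lem:key}(i), the identity $(Y^i_T)^{p_i-1}=\lambda_i^{p_i-1}H^i_T$ and the Cauchy--Schwarz inequality give
\[
J^*_i\ge V_i-\frac1{p_i}\,\E\int_0^T\Big((1-r_t)(K^i_t)^{p_i}+\alpha\lambda_i^{p_i-1}H^i_T|D_t|\Big)dt\ge V_i-O(n^{-1/2}).
\]
The last two displays prove \eqref{eq:nash} in both cases.
\end{proof}

\begin{remark}\label{rem:ruin}
Admissibility cannot be added to part (ii). Let $r\equiv1$, and suppose that $\mu_j\ne0$ for some agent $j\ne i$. By \eqref{eq:Xstar}, $X^{*,i}_T=A-\int_0^Tf(s)G^j_s\,ds$, where $A$ is independent of $W^j$ and $f(s)=\frac{\alpha\delta\lambda_j}{n}\int_s^Te^{-\rho(t-s)}dt>0$ for $s<T$. By Jensen's inequality, $\int_0^Tf(s)G^j_s\,ds$ is at least a positive multiple of the exponential of a nondegenerate Gaussian variable, so it is unbounded. Hence $\mathbb P(X^{*,i}_T<0)>0$. The reward of this profile is thus undefined without a convention such as the one in (ii).
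\end{remark}

\subsection{Approximation under multiplicative habit formation}

As in BWY, let every agent play her best response to $\bar Z^m$:
\begin{equation}\label{eq:profm}
\pi^{*,i}_t=\frac{\mu_i}{(1-p_i)\sigma_i^2},\qquad c^{*,i}_t=\frac{(\bar Z^m_t)^{-\gamma_i}}{h_i(t)}.
\end{equation}
These proportions are uniformly bounded. By Lemma \ref{lem:brm}, $X^{*,i}=Y^i>0$ and $C^{*,i}=K^i$, so the profile is admissible.

\begin{theorem}\label{thm:nm}
Assume $(A_h)$ and $(A_c)$ in the multiplicative model. Then \eqref{eq:profm} is an $\epsilon_n$-Nash equilibrium with $\epsilon_n=O(n^{-1})$.
\end{theorem}

\begin{proof}
By \eqref{eq:Z} and \eqref{eq:cons}, $\bar Z^{*,n}_t-\bar Z^m_t=\delta\int_0^te^{-\delta(t-s)}(\bar K^n_s-k_s)ds$, which is $O(n^{-1/2})$ in $L^4$ by Lemma \ref{lem:lln}. Also $\|Z^{*,i}_t\|_2=O(1)$.

Fix an admissible deviation by agent $i$. Put $v=(\bar Z^n)^{-\gamma_i}$ and $v^*=(\bar Z^{*,n})^{-\gamma_i}$, and recall that $w^i=(\bar Z^m)^{-\gamma_i}$. All three habits lie in $[z_0e^{-\delta T},\infty)$. There $z\mapsto z^{-\gamma_i}$ is decreasing and Lipschitz, with a constant $L$ independent of $i$. Using \eqref{eq:dev}, we obtain
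\begin{equation}\label{eq:v}
v_t-v^*_t\le\frac LnZ^{*,i}_t,\qquad\|v^*_t-w^i_t\|_4=O(n^{-1/2}).
\end{equation}

We now drop the index $i$ from $p,\lambda,w,G,V$. By Lemma \ref{lem:key}(i),
\[
J^*_i=V+\frac{\lambda^p}{p}\,\E\int_0^TG^p_t\big((v^*_t)^{1-p}w_t^p-w_t\big)dt.
\]
The deviation earns $\cU(v,C^i,X^i_T)$, so \eqref{eq:key} with $F=0$ gives
\begin{equation}\label{eq:gap}
J_i(\Pi^i,C^i)-J^*_i\le\frac{\lambda^p}{p}\,\E\int_0^TG^p_t\big((1-p)(v_t-v^*_t)+\Delta_t\big)dt,
\end{equation}
where $\Delta=(1-p)v^*+pw-(v^*)^{1-p}w^p$. A weighted geometric mean is at least the corresponding harmonic mean, so
\[
\Delta\le(1-p)v^*+pw-\frac{v^*w}{pv^*+(1-p)w}=\frac{p(1-p)(v^*-w)^2}{pv^*+(1-p)w}\le\frac{(v^*-w)^2}{w}.
\]
By \eqref{eq:v} and the Cauchy--Schwarz inequality, the right side of \eqref{eq:gap} is at most $O(n^{-1})$.
\end{proof}

\section{Conclusions}\label{sec:con}

Once the budget multiplier is taken as the unknown, each of the two MFGs with external habit reduces to an explicitly solvable ODE and a monotone scalar equation. The inequality behind the best response also bounds the gain from deviating in the $n$-player games. We have not shown that the orders $n^{-1/2}$ and $n^{-1}$ are optimal. It would also be of interest to see how much of the reduction survives with common noise, or with several limiting types, where the multiplicative habit equation is in general no longer of Bernoulli type.

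\end{document}
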